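# Classifier-Free Guidance Multiplies Codimension: A Sharp Law for Diversity Loss in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-Free Guidance (CFG) reduces the diversity of a diffusion model. Stage-wise analyses explain the direction of this effect, and we determine its size. First, for general data, if the unconditional law has dimension at least $D$ and the conditional law has codimension at most $\kappa$ relative to it, then the guided ODE with weight $\omega$ has output of dimension at least $D-\omega\kappa$. Second, we take a Gaussian unconditional law and a hierarchical Gaussian mixture with well-separated scales and generic offsets. For every bounded schedule $\omega\ge1$, we compute the logarithm of the number of surviving modes to leading order. It is the running maximum of an explicit walk. As a consequence the first bound is attained: hierarchical data of dimension $s$ in $\mathbb R^d$ are turned into samples of dimension $\max\{0,d-\omega(d-s)\}$. Above the finite critical weight $d/(d-s)$, nearly all seeds produce the same mode, although the data have no dominant mode.

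## 1 Introduction

Classifier-Free Guidance (Ho & Salimans, 2022) is the usual way to make a diffusion model follow its conditioning. Its price is diversity: as the guidance weight $\omega$ grows, different seeds give increasingly similar samples. The basic quantitative question is how much of the conditional distribution is left at a given weight, or under a given schedule.

Jin, Shi & Gu (2025) studied a standard Gaussian unconditional law and a Gaussian mixture conditional law. They divided sampling into *Direction Shift*, *Mode Separation* and *Concentration* stages. They argued that guidance removes modes in the first stage, is neutral in the second, and shrinks each mode in the third. Their theorems give the sign of these effects but do not count the modes that remain. Later work gives a path-integral formula for the guided density (Jiang & Ma, 2026) and a solvable mixture in which collapse stays bounded at all weights (Pfrommer et al., 2026). Appendix A reviews the literature.

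Our starting point is that the three stages repeat when modes contain smaller modes. The Concentration stage of one level is then the Direction Shift stage of the next. The variation that guidance removes inside a cluster is exactly the variation that the sampler later needs to choose among its subclusters. These losses accumulate across levels, and they can be computed.

**Contributions.**

(i) We prove a lower bound on diversity that needs no mixture structure: guidance multiplies codimension by at most $\omega$ (Theorem 3.1).

(ii) For hierarchical mixtures and arbitrary bounded schedules, we prove matching upper and lower bounds on the logarithm of the number of surviving modes (Theorem 3.3).

(iii) We deduce that the bound in (i) is sharp at every weight, and we locate a transition to total collapse at $\omega_c=d/(d-s)$ (Corollary 3.4).

## 2 Preliminary

### 2.1 Diffusion Model

Let $P$ and $Q$ be the conditional and unconditional laws on $\mathbb R^d$. Each is assumed to be a compactly supported law convolved with an isotropic Gaussian, whose variance may be zero. The forward process is $x_t=(1-t)x_0+t\epsilon$, where $\epsilon\sim\gamma:=\mathcal N(0,I)$.

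Put $\tau=t/(1-t)$ and $z_\tau=x_t/(1-t)$. Let $p_\tau$ and $q_\tau$ be the densities of $P*\mathcal N(0,\tau^2I)$ and $Q*\mathcal N(0,\tau^2I)$.

### 2.2 Classifier-Free Guidance

In these variables, the probability flow ODE (Song et al., 2021) with guidance is

$$
\frac{dz_\tau}{d\tau}=-\tau\big[\omega\nabla\log p_\tau(z_\tau)+(1-\omega)\nabla\log q_\tau(z_\tau)\big],
\qquad \lim_{\tau\to\infty}\frac{z_\tau}{\tau}=\xi\sim\gamma. \tag{1}
$$

The weight may depend on $\tau$, and $\omega\equiv1$ is unguided conditional sampling. We call $\xi=x_1$ the *seed* and $z_0=\lim_{\tau\to0}z_\tau$ the *output*. The law of the output is $\nu$. Scores are exact throughout, and the dimension of a set means its Hausdorff dimension.

## 3 Diversity Loss across Scales

### 3.1 A Lower Bound for General Data

**Theorem 3.1 (Codimension grows by a factor of at most $\omega$).** *Let $\omega\ge1$ be constant. Suppose that for some $A,D>0$ and $\kappa\ge0$,*

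$$
Q(B(x,\tau))\le A\tau^D\quad(\tau>0),\qquad p_\tau(x)\le A\tau^{-\kappa}q_\tau(x)\quad(0<\tau\le\tfrac12)
$$

*for all $x$. Then the output exists almost surely, and there is a constant $C$ such that*

$$
\nu(B(x,\tau))\le C\,\tau^{D-\omega\kappa}\log^{D/2}(1/\tau)\qquad(x\in\mathbb R^d,\ 0<\tau\le\tfrac12).
$$

*In particular, $\nu$ gives no mass to sets of dimension less than $D-\omega\kappa$.*

*If $Q=\gamma$, and $P$ is compactly supported with $P(B(x,\tau))\le A'\tau^s$ for all $x$ and $\tau$, then the hypotheses hold with $D=d$ and $\kappa=d-s$.*

**Interpretation.** Dimension is the rate at which the number of distinguishable samples grows as the resolution is refined. Conditioning lowers this rate by at most $\kappa$, and guidance lowers it by at most $\omega\kappa$. For a Gaussian unconditional law, the output has no atom as long as $\omega<d/(d-s)$. We show below that neither the exponent nor this threshold can be improved.

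### 3.2 The Number of Surviving Modes

We consider mixtures in which each cluster is a cloud of smaller clusters. At level $j$, a cloud has width $a_j$, and its members are spaced about $\delta_j$ apart. Write $J=[-\frac12,\frac12]^d$.

**Assumption 3.2.**

**(A1) Unconditional Distribution.** $Q=\gamma$, as in Jin, Shi & Gu (2025).

**(A2) Scales.** The depth is $n\in\{1,2,\dots,\infty\}$, and $1=\delta_0>a_1>\delta_1>a_2>\delta_2>\cdots$. Put

$$
g_j=\log(\delta_{j-1}/a_j),\qquad f_j=\log(a_j/\delta_j).
$$

There is a nondecreasing sequence $\ell_j$ with $g_j,f_j\in[\ell_j,\ell_j^2]$.

**(A3) Conditional Distribution.** Fix an arbitrary function $e$ from finite words over $\mathbb Z^d$ to $[-\frac14,\frac14]^d$. Given offsets $b_j\in\delta_jJ$, define the level-$j$ centres

$$
\mu(k_1,\dots,k_j)=\sum_{i\le j}\Big[b_i+\delta_i\big(k_i+e(k_1,\dots,k_i)\big)\Big].
$$

Let $U_1,U_2,\dots$ be independent and uniform on $J$. Let $k_j$ index the grid cell $b_j+\delta_j(k_j+J)$ that contains $a_jU_j$. Let $\pi$ be the law of $X=\mu(k_1,\dots,k_n)$, defined as a limit if $n=\infty$. Then

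$$
P=\pi*\mathcal N(0,\sigma^2I),
$$

where $0<\sigma\le\delta_n/\ell_n$ if $n<\infty$, and $\sigma=0$ if $n=\infty$.

**(A4) Schedule.** The weight $\omega$ is a measurable function of the noise level with values in $[1,\Omega]$.

A *level-$j$ cluster* is the part of $\pi$ whose first $j$ letters form a given word of positive probability. Each cluster has one subcluster per grid cell, placed anywhere in the middle half of that cell. Different clusters may use different arrangements. Subclusters have equal weights, except for cells cut by the boundary of the cloud. For finite $n$, the law $P$ is a finite Gaussian mixture with common covariance $\sigma^2I$.

We measure noise by $r=\sqrt{\tau^2+\sigma^2}$. We call $[\delta_j,a_j]$ the $j$-th *separation stage* and $[a_j,\delta_{j-1}]$ the $j$-th *gap*. Define

$$
\Gamma_j=\int_{a_j}^{\delta_{j-1}}(\omega-1)\,\frac{dr}{r},\qquad S_j=\sum_{i\le j}(f_i-\Gamma_i),\qquad S_0=0 .
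$$

A seed *lands* in a level-$j$ cluster if its output is within $\delta_j/16$ of the centre of that cluster.

**Theorem 3.3 (Mode count under any schedule).** *There are $C,c,\ell_*>0$, depending only on $d$ and $\Omega$, with the following property. Let Assumption 3.2 hold with $\ell_1\ge\ell_*$, and put*

$$
E_j=C\sum_{i\le j}\ell_i^{3/4},\qquad \varepsilon=\sum_{j\le n}e^{-c\sqrt{\ell_j}} .
$$

*Fix $e$ and the schedule, and draw the offsets $b_j$ independently and uniformly. With probability at least $1-\varepsilon$, there is a set of seeds $\mathcal G\ni0$ with $\gamma(\mathcal G)\ge1-\varepsilon$ such that the following holds for every finite $j\le n$. Each seed in $\mathcal G$ lands in a level-$j$ cluster, and:*

*(a) the seeds in $\mathcal G$ reach at most $\exp\big(d\max_{0\le i\le j}(S_i+E_i)\big)$ level-$j$ clusters;*

*(b) each level-$j$ cluster receives $\gamma$-mass at most $\exp\big(-d\max_{0\le i\le j}(S_i-E_i)\big)$ from $\mathcal G$.*

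**Interpretation.** Since $E_j$ is small compared with $f_1+\dots+f_j$, the theorem says that

$$
\log\#\{\text{surviving modes}\}= d\max_{0\le j\le n}S_j+O(E_n). \tag{2}
$$

The walk $S$ records the logarithm of the distance between two nearby trajectories, in units of the current noise level. It rises at unit speed in a separation stage, whatever the weight is. It falls at speed $\omega-1$ in a gap. The sampler extracts new information from its seed only while the walk sets a new record. A loss in one gap must therefore be recovered before any later level can add diversity.

Some condition on the offsets is necessary. If $e\equiv0$ and $b_j=\frac{\delta_j}2(1,\dots,1)$, then the flow commutes with $z\mapsto-z$. No cluster can then receive more than half of the mass, whereas (a) leaves a single cluster under strong guidance.

### 3.3 The Codimension Law and Total Collapse

**Corollary 3.4.** *Fix $0<s<d$ and a constant weight $\omega\ge1$, and put*

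$$
s_\omega=\max\{0,\;d-\omega(d-s)\}.
$$

*Take $g_j=(1-s/d)T_j$ and $f_j=(s/d)T_j$, with $T_j$ as below and any $e$. As $T\to\infty$, the following hold with probability $1-o(1)$ over the offsets.*

*(i) Let $n=\infty$ and $T_j=T+j$. The support of $P$ has dimension $s$, and $P(B(x,\tau))\le C_{s'}\tau^{s'}$ for every $0<s'<s$. The output law gives no mass to sets of dimension less than $s_\omega$, and it gives mass $1-o(1)$ to a set of dimension $s_\omega$.*

*(ii) Let $T_j=T$ and $n\le\exp(T^{1/3})$, and let $K$ be the number of mixture components. Some $K^{s_\omega/s+o(1)}$ components receive mass $1-o(1)$, and at least $K^{s_\omega/s-o(1)}$ components are needed to receive mass $\frac12$.*

*(iii) Suppose that $\omega>\omega_c:=d/(d-s)$. In case (ii), a fraction $1-o(1)$ of the seeds land in the same component as the zero seed. In case (i), a fraction $1-o(1)$ of the seeds have exactly the same output as the zero seed.*

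**Interpretation.** Part (i) shows that the exponent in Theorem 3.1 is optimal for $D=d$, every $\kappa\in(0,d)$ and every $\omega$. The critical weight can be modest: it equals $2$ when $s=d/2$, and it approaches $1$ as $s/d\to0$.

This collapse does not come from strong modes absorbing weak ones. The tilted density $p_0^\omega q_0^{1-\omega}$, which is often used to motivate CFG, gives comparable mass to all the components of maximal weight in (ii). It predicts no loss at leading order.

## 4 Methodological Implications

By (2), the loss in log mode count relative to unguided sampling is

$$
d\min_{0\le j\le n}\big(\Gamma_1+\dots+\Gamma_j+f_{j+1}+\dots+f_n\big)+O(E_n).
$$

This has three consequences for schedules in this model.

**Guidance is free during separation.** The weight used in the separation stages does not appear in the formula. This is a quantitative form of the neutrality proposed by Jin, Shi & Gu (2025). The weight used below $\delta_n$ does not appear either. By Lemma B.2, its effect is to contract distances within a mode by $\exp(-\int\omega\,dr/r)$, up to a bounded factor, once trajectories are trapped there.

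**Earlier gaps cost at least as much as later ones.** Moving part of $\Gamma_i$ to a later gap never increases the leading-order loss.

**A single peak can be badly placed.** For $n=1$ the formula supports guiding in a middle interval (Kynkäänniemi et al., 2024). For $n=2$, a peak in the second gap with $\Gamma_2\ge f_2$ removes the entire leading-order contribution of the second level. To keep the full mode count, a schedule must stay near $1$ on average in every gap.

## 5 Conclusion

CFG multiplies codimension by at most the guidance weight, and hierarchical mixtures attain this bound. On these mixtures, the diversity left by any schedule is the running maximum of an explicit walk, and total collapse occurs at a finite weight. The matching upper bound assumes a Gaussian unconditional law and scale ratios that are large in terms of $d$ and $\Omega$. Both theorems concern the deterministic sampler with exact scores. Stochastic samplers, and infinite hierarchies with bounded scale ratios, are not treated here.

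## A Related Work

Wu et al. (2024) prove that guidance lowers entropy when the class is one Gaussian component. Chidambaram et al. (2024) describe strong guidance in one dimension. Pavasovic et al. (2025) and Ventura et al. (2026) study distortions of the mean and variance in high dimension. For a Gaussian class the guided ODE is solvable (Bradley & Nakkiran, 2024), and directions in which the class is degenerate contract like $\tau^\omega$ (Zhang, 2026). This known rate is the one that governs our gaps.

For multimodal classes, we use the model and the stage picture of Jin, Shi & Gu (2025). Cai, Su & Wang (2026) prove attraction to and absorption by a local cluster, and Lemma B.2 is an elementary statement of that kind. Li & Chen (2024) study the successive resolution of a hierarchical mixture without guidance.

The closest result on collapse is by Pfrommer et al. (2026). They solve the case in which the means lie on an ellipsoid and every component has the covariance of the unconditional Gaussian. They find concentration around the output of the zero seed, with a strength that is bounded uniformly in $\omega$. Corollary 3.4 shows that for narrow nested components, concentration around that same point becomes total at a finite weight.

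The density inequality (3) below follows from the formula of Jiang & Ma (2026); see also Skreta et al. (2025). We reprove it for completeness. Using generic translations to avoid exceptional alignments is a classical device in dimension theory (Falconer, 1988). To our knowledge, the dimension bound, the mode count (2) and the critical weight are new.

## B Proofs of the Theorems and the Corollary

### B.1 Proof of Theorem 3.1

**Proof Sketch.** The guided density is at most $C\tau^{-\omega\kappa}$ times either unguided density. This limits the mass of a ball at noise level $\tau$. It also shows that trajectories move by only $O(\tau\sqrt{\log(1/\tau)})$ afterwards.

**Proof.** First use the variable $x_t$. Let $p,q,\rho$ be its conditional, unconditional and guided densities. The corresponding velocities are $v_P$, $v_Q$ and $v=\omega v_P+(1-\omega)v_Q$. They are smooth, and globally Lipschitz in $x$, on every interval $[t_0,1]$ with $t_0>0$. Moreover $v_P-v_Q=-\tau\nabla\log(p/q)$.

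Along a guided trajectory, the continuity equations give $\frac d{dt}\log\rho=-\operatorname{div}v$ and

$$
\tfrac d{dt}\log p=-\operatorname{div}v_P+(\omega-1)(v_P-v_Q)\cdot\nabla\log p,\qquad
\tfrac d{dt}\log q=-\operatorname{div}v_Q+\omega(v_P-v_Q)\cdot\nabla\log q .
$$

Hence

$$
\frac d{dt}\log\frac{\rho}{p^\omega q^{1-\omega}}=\omega(\omega-1)\,\tau\,|\nabla\log(p/q)|^2\ge0 .
$$

The three densities agree at $t=1$, so $\rho\le p^\omega q^{1-\omega}$. This inequality is invariant under rescaling. The guided density of $z_\tau$ therefore satisfies

$$
\rho_\tau\le p_\tau^\omega q_\tau^{1-\omega}\le C\tau^{-\omega\kappa}\min(p_\tau,q_\tau)\qquad(\tau\le\tfrac12). \tag{3}
$$

Since $\tau\nabla\log p_\tau(z)=-\mathbb E[\epsilon\mid z]$, Jensen's inequality gives $\int e^{|\tau\nabla\log p_\tau|^2/4}p_\tau\le2^{d/2}$. The same holds for $q_\tau$. By (1) and (3), the speed $W_\tau=|dz_\tau/d\tau|$ satisfies $\mathbb E\,e^{W_\tau^2/(16\omega^2)}\le C\tau^{-\omega\kappa}$. Consequently $\|W_\tau\|_{L^k}\le C\sqrt{k+\log(1/\tau)}$ for all $k\ge1$. Minkowski's inequality gives

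$$
\Big\|\int_0^\tau W_{\tau'}\,d\tau'\Big\|_{L^k}\le C\tau\sqrt{k+\log(1/\tau)} .
$$

So $z_0$ exists almost surely. Take $k=\max\{1,D\log(1/\tau)\}$. By Markov's inequality, $|z_\tau-z_0|\le C\tau\sqrt{\log(1/\tau)}$ outside an event of probability $\tau^D$. Convolution preserves the ball bound on $Q$, so (3) yields

$$
\nu(B(x,\tau))\le\tau^D+C\tau^{-\omega\kappa}\big(\tau\sqrt{\log(1/\tau)}\big)^D .
$$

The dimension statement follows by summing this bound over a cover.

For the last assertion, split the exponent of the Gaussian kernel into two halves. Summing one half over dyadic annuli gives

$$
p_\tau(z)\le C\tau^{s-d}e^{-\operatorname{dist}(z,\operatorname{supp}P)^2/4\tau^2}.
$$

For $\tau\le\frac12$ we also have $q_\tau(z)\ge ce^{-|z|^2/2}$, so $p_\tau\le C\tau^{s-d}q_\tau$. ∎

### B.2 Proof of Theorem 3.3

**Proof Sketch.** In a gap the flow sees one point mass and contracts at rate $\omega$. In a separation stage it sees a uniform density and barely moves. The difficulty comes at the end of that stage, when a trajectory may linger between subclusters and be stretched. Averaging over seeds cannot exclude this, because the seeds may already have been squeezed into a tiny set.

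We average over the offset $b_j$ instead. Changing $b_j$ translates the subclusters but leaves the incoming trajectory almost fixed (Lemma B.5). Starting points that linger have small volume, because the flow expands volume around them (Lemma B.3). Once lingering is excluded, a Lipschitz bound gives (a) and a Jacobian bound gives (b).

#### Notation

Constants $C,c$ depend only on $d$ and $\Omega$. Put $R_j=\ell_j^{1/4}$, $r_0=1$ and $r_j=\delta_j/R_j$. *Level $j$* of the flow is the range $r_j\le r\le r_{j-1}$. When $j$ is fixed, we write $a,\delta,\ell,R$ for $a_j,\delta_j,\ell_j,R_j$, and we put

$$
r_*=ae^{-R^3}.
$$

We take $\ell_*$ so large that $CR^2\le R^3/100$, $CR^3\le\ell/100$ and $C\ell^2\le e^{R^3}/100$ for each of the finitely many constants $C$ that occur. If $n<\infty$, put $a_{n+1}=0$ and count $r\le\delta_n$ as a gap.

Let $w_j=\prod_{i\le j}(\delta_i/a_i)^d$. The following facts are immediate from (A3).

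- Centres of level-$j$ clusters are $\delta_j/2$-separated. Each cluster lies within $\sqrt d\,a_{j+1}$ of its centre.
- A level-$j$ cluster has mass at most $w_j$. Call it *full* if, for each $i\le j$, its $i$-th cell lies inside $a_iJ$. A full cluster has mass $w_j$.
- In a level-$(j-1)$ cluster with centre $\mu$, we have $X=\mu+a_jU_j+Y$ with $|Y|\le\sqrt d\,\delta_j$. The law of $Y$ given $a_jU_j=x$ depends on $(x,b_j)$ only through $x-b_j$.

The cluster with centre $\mu$, viewed as a submeasure of $\pi$, is denoted $\pi^\mu$. At level $0$ we have $\mu=0$ and $\pi^\mu=\pi$.

For a measure $\lambda$, put

$$
N_\lambda(r,z)=\int e^{-|x-z|^2/2r^2}\lambda(dx).
$$

Let $m_\lambda$ and $r^2H_\lambda$ be the mean and covariance of the corresponding normalized measure. Then $\nabla_zm_\lambda=H_\lambda\succeq0$. The quantities $N_\lambda$, $(m_\lambda-z)/r$ and $H_\lambda$ are rational functions of the *moments*

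$$
\int F\Big(\frac{x-z}r\Big)\lambda(dx),\qquad F(v)=(1,v,vv^\top)e^{-|v|^2/2}.
$$

We will use

$$
|F(v)|\le Ce^{-|v|^2/4},\qquad |F(v')-F(v)|\le C|v'-v|e^{-|v|^2/8}\quad\text{if }|v'-v|\le1. \tag{4}
$$

By separation, for every $j$, $r$ and $z$,

$$
\pi(B(z,r))+N_\pi(2r,z)\le Cw_j(1+r/\delta_j)^d. \tag{5}
$$

In the time $u=\log(1/r)$, equation (1) becomes

$$
\dot z=V(u,z):=\omega\,(m_\pi-z)+\eta z,\qquad \eta=\frac{(\omega-1)r^2}{1+\tau^2}\le(\omega-1)r^2. \tag{6}
$$

Its Jacobian is $\nabla V=\omega(H_\pi-I)+\eta I$.

A trajectory is *captured at level $j$* if, at $r=r_j$, it is within $\delta_j/16$ of the centre of a full level-$j$ cluster. It is *good through level $j$* if $|\xi|\le R_1$ and it is captured at levels $1,\dots,j$.

#### Deterministic estimates

**Lemma B.1 (Start).** *The map from $\xi$ to the state at $r=1$ is a $C$-bi-Lipschitz diffeomorphism. If $|\xi|\le R_1$, then $|z|\le CR_1\max(1,r)$ at all times.*

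**Proof.** The variable $y=z/\sqrt{1+\tau^2}$ tends to $\xi$ as $u\to-\infty$, and it satisfies

$$
\dot y=\frac{\omega\,m_\pi}{\sqrt{1+\tau^2}}-\frac{\omega(1-\sigma^2)}{1+\tau^2}\,y. \tag{7}
$$

The support of $\pi$ lies in the unit ball. So the first term is at most $C/r$, and the $y$-Jacobian of the right side has norm at most $C/r^2$. Both bounds are integrable over $u\le0$, and Grönwall's inequality applies. For $u\ge0$, (6) gives $\frac d{du}|z|\le\Omega-|z|$. ∎

**Lemma B.2 (Trapping).** *Let $\mu$ be the centre of a full level-$i$ cluster, with $i\ge1$. For $r\le r_i$ and $|z-\mu|\le\delta_i/8$,*

$$
\frac{|m_\pi-m_{\pi^\mu}|}{r}+\|H_\pi-H_{\pi^\mu}\|\le\chi:=Ce^{-\delta_i^2/40r^2}.
$$

*A trajectory captured at $\mu$ stays within $\delta_i/16$ of $\mu$ at all later times.*

**Proof.** The cluster lies within $\delta_i/7$ of $z$, so $N_{\pi^\mu}\ge w_ie^{-\delta_i^2/98r^2}$. All other clusters are at distance at least $\delta_i/3$. By (5), they contribute at most $Cw_ie^{-\delta_i^2/20r^2}$ to the moments. Dividing, and absorbing powers of $\delta_i/r$ into the exponential, gives the estimate.

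It follows that $|m_\pi-\mu|$ and $\eta|z|$ are each at most $\delta_i/100$. Hence $V$ points inward on the sphere $|z-\mu|=\delta_i/16$. ∎

Fix a level-$(j-1)$ cluster with centre $\mu$ and word $\mathbf k$. For each $k\in\mathbb Z^d$, let $\lambda_k$ be the law of $X-\mu-b_j$ when the first $j$ letters are set to $(\mathbf k,k)$ and the later letters are drawn as usual. Define the *infinite pattern*

$$
\lambda=w_j\sum_{k\in\mathbb Z^d}\lambda_k .
$$

This measure does not depend on $b_j$. It is supported within $\sqrt d\,a_{j+1}$ of the *sites* $\delta(k+e(\mathbf k,k))$. It is obtained from $w_j\delta^{-d}$ times Lebesgue measure by moving mass a distance of at most $\sqrt d\,\delta$, so it also obeys (5) at level $j$. The *pattern flow* is

$$
\dot y=\omega\,(m_\lambda(r,y)-y)+\eta\,(y+\mu),\qquad r_j\le r\le r_*. \tag{8}
$$

**Lemma B.3 (Few points linger).** *For all $y$ and $r$,*

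$$
|m_\lambda-y|\le C\delta,\qquad \|H_\lambda-I\|\le C\Big(\frac\delta r+\frac{\delta^2}{r^2}\Big),\qquad N_\lambda\ge cw_j\Big(1+\frac r\delta\Big)^de^{-C\delta^2/r^2}. \tag{9}
$$

*The flow (8) is $e^{CR^2}$-Lipschitz between any two times. Start it at $r=r_*$ from a uniform point of a cube of side $\delta$ in the unit ball. Then it ends within $\delta/32$ of a site with probability at least $1-e^{-cR^2}$.*

**Proof.** Let $C_0$ be a large constant. For $r\ge C_0\delta$, (4) shows that the moments of $\lambda$ differ from those of $w_j\delta^{-d}\,dx$ by at most $C(\delta/r)\,w_j(r/\delta)^d$. This gives (9) in that range.

For $r\le C_0\delta$, there is mass $w_j$ within $2\sqrt d\,\delta$ of $y$, so $N_\lambda\ge w_je^{-2d\delta^2/r^2}$. Summing over annuli with (5) shows that the normalized second moment about $y$ is at most $C\delta^2$. This gives (9) in the remaining range.

By (9), the flow is $C$-bi-Lipschitz on $\delta\le r\le r_*$, and it is $e^{CR^2}$-Lipschitz on the whole interval.

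Now put $\Phi=-\log(N_\lambda/w_j)$. Along (8), $|y+\mu|$ stays bounded, and

$$
\dot\Phi=\operatorname{tr}H_\lambda-(\omega-1)\frac{|m_\lambda-y|^2}{r^2}+\frac{\eta}{r^2}\langle y-m_\lambda,\,y+\mu\rangle\le\operatorname{tr}H_\lambda+C .
$$

At $r=\delta$ we have $\Phi\le C$. Suppose the endpoint is farther than $\delta/32$ from every site. Then it is farther than $\delta/33$ from $\operatorname{supp}\lambda$, so $\Phi\ge cR^2-C$ at $r=r_j$. The range $r_j\le r\le\delta$ has $u$-length $\log R$. Hence $\int\operatorname{tr}H_\lambda\,du\ge cR^2$ over that range.

The divergence of (8) is at least $\operatorname{tr}H_\lambda-\Omega d$. So the Jacobian determinant of the whole flow is at least $e^{cR^2}$ at each such starting point.

The image of the cube has diameter at most $C\delta$ at $r=\delta$. By the first bound in (9), it has diameter at most $C\delta\log R$ at $r=r_j$. Since the flow is injective, these starting points have volume at most $C(\delta\log R)^de^{-cR^2}$. Decreasing $c$ finishes the proof. ∎

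The *tube* of a trajectory $Z$ is the set of pairs $(r,z)$ with $|z-Z|\le r$, where $Z$ is evaluated at noise level $r$. Let $\mathbf 1_{\rm gap}$ be the indicator of the gaps.

**Lemma B.4 (One level).** *Let $Z$ be good through level $j-1$, with last centre $\mu$. The following hold during level $j$.*

*(a) On the tube, $\|\nabla V+\omega\mathbf 1_{\rm gap}I\|\le h(u)$. Here $\int h\,du\le C$ over $a\le r\le r_{j-1}$, and $\int h\,du\le CR^3$ over the whole level. For $j=1$ and $r\ge a$, the bound holds on all of $\mathbb R^d$.*

*(b) On the tube, $N_\pi(2r,z)\le e^{CR^3}N_\pi(r,z)$. If $r\ge r_*$, then also $N_{\pi^\mu}(r,z)\ge e^{-CR^3}w_{j-1}$.*

*(c) For $r\le r_*$, the point $Z$ lies in $\mu+aJ$ at distance at least $r_*$ from the boundary. Moreover, $y=Z-\mu-b_j$ solves (8) up to a velocity error of at most $C\delta e^{-\ell}$.*

**Proof.** Let $\chi$ be as in Lemma B.2 with $i=j-1$, and let $\chi=0$ if $j=1$. For $j\ge2$, the tube lies in $B(\mu,\delta_{j-1}/8)$, so that lemma applies. We treat three ranges in turn.

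*Range 1: $a\le r\le r_{j-1}$.* The cluster has diameter at most $Ca$. Hence

$$
|m_\pi-\mu|\le Ca+r\chi,\qquad \|H_\pi\|\le Ca^2/r^2+\chi .
$$

So (a) holds with $h=C(a^2/r^2+\chi+r^2)$, whose integral is at most $C$.

The ratio $\zeta=|Z-\mu|/r$ starts below $CR$. Since $\omega\ge1$, (6) and Lemma B.1 give $\dot\zeta\le C(a/r+\chi+Rr)$. Therefore $\zeta\le CR$ throughout this range, and $N_{\pi^\mu}\ge e^{-CR^2}w_{j-1}$ on the tube.

*Range 2: $r_*\le r\le a$.* Let $\lambda_\circ$ be the uniform measure of mass $w_{j-1}$ on $\mu+aJ$. Let $\bar Z$ solve $\dot{\bar Z}=\omega(m_{\lambda_\circ}-\bar Z)$, with $\bar Z=Z$ at $r=a$. Gaussian convolution preserves log-concavity, so $0\preceq H_{\lambda_\circ}\preceq I$. This comparison flow is therefore nonexpanding.

Its coordinates decouple. Let $x$ be the absolute value of one coordinate of $\bar Z-\mu$. Let $\bar p_r$ be the density of $\mathrm{Unif}[-\frac a2,\frac a2]*\mathcal N(0,r^2)$, and put $\theta=\int_x^\infty\bar p_r$. From $\partial_u\bar p_r=-r^2\bar p_r''$ and $\dot x=\omega r^2\bar p_r'/\bar p_r$ we get

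$$
\dot\theta=-(\omega-1)r^2\bar p_r'(x)\ge0 .
$$

Initially $x\le CRa$, so $\theta\ge e^{-CR^2}$ throughout. We also have the elementary bounds

$$
\theta\le e^{-(x-a/2)_+^2/2r^2},\qquad \theta\le\frac{(a/2-x)_++r}{a}.
$$

The first shows that $\bar Z$ stays within $CRr$ of the cube. The second shows that at $r=r_*$ it is inside the cube, at distance at least $ae^{-CR^2}$ from the boundary.

For $|z-\bar Z|\le2r$, it follows that

$$
N_{\lambda_\circ}\ge e^{-CR^2}(r/a)^dw_{j-1}\ge e^{-CR^3}w_{j-1}.
$$

The moments of $\pi^\mu$ and $\lambda_\circ$ differ by at most $Cw_{j-1}\delta/r\le Cw_{j-1}e^{R^3-\ell}$. Together with Lemma B.2, this gives, for these $z$,

$$
N_{\pi^\mu}\ge e^{-CR^3}w_{j-1},\qquad \frac{|m_\pi-m_{\lambda_\circ}|}r+\|H_\pi-H_{\lambda_\circ}\|\le e^{-\ell/2}.
$$

Also $\eta|Z|\le re^{-\ell/2}$, because $r\le a\le e^{-\ell}$. As long as $|Z-\bar Z|\le r$, nonexpansion gives $|Z-\bar Z|\le Cae^{-\ell/2}<r_*$. By continuity this bound holds on the whole range. Thus $\|\nabla V\|\le C$ on the tube, over a range of $u$-length $R^3$.

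Let $z_*$ be the position of $Z$ at $r=r_*$. It is inside the cube, at distance at least $L:=ae^{-CR^2}$ from the boundary.

*Range 3: $r_j\le r\le r_*$.* Let $|z-z_*|\le L/4$. On $B(z,L/2)$, the measure $\pi$ agrees with the translate of $\lambda$ by $\mu+b_j$. By (4) and (5), the remainder of either measure contributes to the moments at most

$$
Cw_j(L/\delta)^de^{-L^2/16r^2}\le w_j\exp\big(C\ell^2-e^{R^3}\big).
$$

Put $y=z-\mu-b_j$. Using (9) and $r/\delta\le e^{\ell^2}$, we obtain

$$
N_\pi(r,z)\ge\tfrac12N_\lambda(r,y),\qquad
|(m_\pi-z)-(m_\lambda-y)|\le\delta e^{-\ell},\qquad
\|H_\pi-H_\lambda\|\le e^{-\ell}. \tag{10}
$$

While $Z$ is in this ball, its speed is at most $C\delta+CRr^2$. Its total displacement is then at most $C\ell^2\delta+CRr_*^2\le r_*$. So the tube never leaves the ball.

Now (9) and (10) give (a) with $h=C(\delta/r+\delta^2/r^2+r^2+e^{-\ell})$, whose integral is at most $CR^2$. They also give $N_\pi\ge e^{-CR^2}w_j(1+r/\delta)^d$. Since $\eta|b_j|\le C\delta e^{-\ell}$, part (c) follows from (10).

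Finally, (b) follows from the lower bounds on $N$ and from (5). We use (5) at level $j-1$ in Ranges 1 and 2, and at level $j$ in Range 3. ∎

#### Averaging over the offsets

**Lemma B.5 (The incoming trajectory barely depends on $b_j$).** *Fix the seed and all offsets except $b_j$. Let $Z$ and $Z'$ be the trajectories for two values $b$ and $b'$ of $b_j$. If $Z$ is good through level $j-1$, then $|Z'-Z|\le\delta e^{-\ell/4}$ at $r=r_*$.*

**Proof.** Primes refer to $b'$. We first bound $V'-V$ on the tube of $Z$ in two ways.

*A rough bound for $r\ge r_*$.* Couple $X$ and $X'$ by using the same variables $U_i$. Then $|X-X'|\le2\sqrt d\,\delta$. By (4), the moments differ by at most $C(\delta/r)N_\pi(2r,z)$, and they have size at most $CN_\pi(2r,z)$. Apply Lemma B.4(b) at levels $1,\dots,j$, and recall that $R_i\le R$ and $\delta/r\le e^{R^3-\ell}$. This gives

$$
|V'-V|\le\delta e^{CR^3}. \tag{11}
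$$

For $r\ge1$, the same bound holds along both trajectories, since $N_\pi\ge e^{-CR^2}$ there by Lemma B.1. By (7), it follows that $|Z'-Z|\le\delta e^{CR^3}$ at $r=1$.

*A finer bound for $r_*\le r\le ae^{\ell/2}$.* Let $\psi(x)=F((\mu+x-z)/r)$. Its first and second derivatives are $O(1/r)$ and $O(1/r^2)$. Let $\bar Y(x-b)$ be the mean of $Y$ given $aU_j=x$. The function $\bar Y$ is defined on $\mathbb R^d$ by the infinite pattern, does not depend on $b$, and is bounded by $\sqrt d\,\delta$. Taylor expansion gives

$$
\frac1{w_{j-1}}\int\psi(x-\mu)\,\pi^\mu(dx)
=\frac1{a^d}\int_{aJ}\psi\,dx+\frac1{a^d}\int_{aJ-b}\nabla\psi(x+b)\,\bar Y(x)\,dx+O\Big(\frac{\delta^2}{r^2}\Big).
$$

In the second integral, replacing $b$ by $0$ costs $O(\delta^2/r^2)$ in the integrand and $O(\delta^2/(ar))$ in the domain. Hence the moments of the cluster for $b$ and for $b'$ differ by at most $Cw_{j-1}(\delta/r)(\delta/r_*)$.

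By Lemma B.2, the other clusters change either posterior mean by at most $r\chi\le Cr\exp(-e^\ell/40)\le\delta e^{-\ell}$. Using Lemma B.4(b), we obtain

$$
|V'-V|\le\delta e^{CR^3-\ell}. \tag{12}
$$

*Propagation.* While $Z'$ is in the tube of $Z$,

$$
\tfrac d{du}|Z'-Z|\le(h-\omega\mathbf 1_{\rm gap})\,|Z'-Z|+|V'-V|(u,Z').
$$

Over a complete level $i$, the integral of $h-\omega\mathbf 1_{\rm gap}$ is at most $CR_i^3-\ell_i+\log R_i\le-1$. Over part of a level it is at most $CR^3$. Each level has $u$-length at most $3\ell^2$.

Using (11) and summing a geometric series over the levels, we get $|Z'-Z|\le\delta e^{CR^3}<r_*$ for $r_*\le r\le1$. In particular, $Z'$ does not leave the tube.

Now restart the estimate at $r=ae^{\ell/2}$. The remaining part of the gap contracts by at least $e^{-\ell/2}$, and (12) applies. At $r=r_*$ we obtain

$$
|Z'-Z|\le\delta e^{CR^3}\big(e^{-\ell/2}+e^{-\ell}\big)\le\delta e^{-\ell/4}.\qquad∎
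$$

**Lemma B.6 (Capture).** *For each fixed seed, the probability over the offsets that its trajectory is good through level $j-1$ but is not captured at level $j$ is at most $e^{-cR_j^2}$.*

**Proof.** Condition on all offsets except $b_j$. We may assume that some value of $b_j$ makes the trajectory good through level $j-1$. Fix one such value. Let $\mu$ be its last centre, and let $z_*$ be its position at $r=r_*$.

Let $b$ be any value that is good through level $j-1$, with trajectory $Z$. By Lemma B.5, $|Z-z_*|\le\delta e^{-\ell/4}$ at $r=r_*$. By Lemma B.2 and separation, its last centre is also $\mu$. The pattern flow (8) is therefore the same for all these $b$.

Compare $Z-\mu-b$ with the solution of (8) started at $z_*-\mu-b$. By Lemmas B.3 and B.4(c), their distance at $r=r_j$ is at most

$$
\delta e^{CR^2}\big(e^{-\ell/4}+C\ell^2e^{-\ell}\big)\le\delta/32 .
$$

When $b$ is uniform on $\delta J$, the point $z_*-\mu-b$ is uniform on a cube of side $\delta$. By Lemma B.3, the solution of (8) ends within $\delta/32$ of a site, except for a set of $b$ of probability $e^{-cR^2}$.

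For a value $b$ that is good through level $j-1$ and lies outside this set, $Z$ is thus within $\delta/16$ of a level-$j$ centre at $r=r_j$. That cluster is full by Lemma B.4(c). ∎

#### Counting clusters

We may assume $\varepsilon<1$. Let $\mathcal G$ be the set of seeds that are good through every level. We have $\gamma(|\xi|>R_1)\le e^{-cR_1^2}$. By Lemma B.6, if the constant $c$ in the theorem is small enough, then

$$
\mathbb E_b\,\gamma(\mathcal G^c)\le\varepsilon^2/2,\qquad \mathbb P_b(0\notin\mathcal G)\le\varepsilon^2/2 .
$$

By Markov's inequality, with probability at least $1-\varepsilon$ we have $0\in\mathcal G$ and $\gamma(\mathcal G)\ge1-\varepsilon$. By Lemma B.2, the trajectory of a seed in $\mathcal G$ converges and lands in each cluster that captured it.

Put

$$
S(u)=\int_0^u(1-\omega\mathbf 1_{\rm gap})\,du' .
$$

This function increases in separation stages, does not increase in gaps, and equals $S_i$ at $r=\delta_i$. Hence $S(u)\le S_i$ for $a_{i+1}<r\le a_i$. In the same range, up to the end of the last level, Lemma B.4(a) gives $\int_0^uh\le C\sum_{i'\le i}R_{i'}^3$. We choose the constant in $E_i$ to be large compared with all the preceding constants.

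*Proof of (a).* Let $\xi,\xi'\in\mathcal G$ have trajectories $Z,Z'$, and suppose that

$$
|\xi-\xi'|\le\exp\Big(-\max_{1\le i\le j}(S_i+E_i/2)\Big). \tag{13}
$$

Lemmas B.1 and B.4(a) give

$$
\frac{|Z'-Z|}r\le C|\xi-\xi'|\exp\Big(S(u)+\int_0^uh\Big).
$$

This holds without restriction for $a_1\le r\le1$, and afterwards for as long as $Z'$ stays in the tube of $Z$. By (13), the right side is less than $1$ for $r_j\le r\le a_1$. So $Z'$ stays in the tube until $r=r_j$. By separation, both trajectories are captured by the same level-$j$ cluster.

Let $M=\max_{0\le i\le j}(S_i+E_i)\ge0$. The right side of (13) is at least $e^{E_1/2-M}\ge4\sqrt d\,R_1e^{-M}$. Divide $[-R_1,R_1]^d$ into $\lfloor e^M\rfloor^d$ equal cubes. Any two seeds in one cube satisfy (13). Hence $\mathcal G$ reaches at most $e^{dM}$ clusters.

*Proof of (b).* Fix a level-$j$ cluster and $1\le i\le j$. By separation, all seeds in $\mathcal G$ that land in this cluster were captured by the same level-$i$ cluster. At $r=r_i$, their trajectories therefore lie in one ball of radius $\delta_i/16$.

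The map from the seed to the state at $r=r_i$ is injective. By Lemmas B.1 and B.4(a), its Jacobian determinant on $\mathcal G$ is at least

$$
c\,r_i^d\exp\Big(dS(u)-d\int_0^uh\Big)\ge\delta_i^d\,e^{d(S_i-E_i)},\qquad u=\log(1/r_i).
$$

Here we used $r_i=\delta_i/R_i$ and $S(u)\ge S_i-\Omega\log R_i$. These seeds thus have Lebesgue measure at most $e^{-d(S_i-E_i)}$. The density of $\gamma$ is at most $1$, and the bound for $i=0$ is trivial. Optimizing over $i$ proves (b). ∎

### B.3 Proof of Corollary 3.4

Take $\ell_j=\min(s/d,1-s/d)\,T_j$. For large $T$, (A2) holds, and $\varepsilon=o(1)$ in both cases. Put $u_j=\log(1/\delta_j)=\sum_{i\le j}T_i$. Then

$$
w_j=\delta_j^s,\qquad dS_j=\big(d-\omega(d-s)\big)u_j,\qquad E_j\le C\sum_{i\le j}T_i^{3/4}\le CT^{-1/4}u_j .
$$

*(i)* Fix a large $T$. As $j\to\infty$, we have $u_{j+1}/u_j\to1$ and $E_j/u_j\to0$.

By (5), $P(B(x,\tau))\le C\delta_j^s$ for $\delta_{j+1}\le\tau\le\delta_j$. This gives the ball bound for every $s'<s$. The support is covered by $\prod_{i\le j}(a_i/\delta_i+2)^d=\delta_j^{-s-o(1)}$ balls of radius $\delta_j$. It therefore has dimension $s$.

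Apply Theorem 3.1 and let $s'\uparrow s$. This shows that $\nu$ gives no mass to sets of dimension less than $s_\omega$.

By Theorem 3.3(a), for each $j$ the outputs of $\mathcal G$ lie in a union of at most $\delta_j^{-s_\omega-o(1)}$ closed balls of radius $\delta_j$. The intersection of these unions has dimension at most $s_\omega$ and $\nu$-mass at least $1-\varepsilon$. By the previous paragraph, its dimension is exactly $s_\omega$.

*(ii)* Here $\log K=(1+o(1))\,s\,u_n$ and $E_n=o(u_n)$ as $T\to\infty$. The two claims follow from parts (a) and (b) of Theorem 3.3.

*(iii)* If $\omega>\omega_c$ and $T$ is large, then $S_j+E_j\le0$ for every $j$. By Theorem 3.3(a), $\mathcal G$ reaches exactly one cluster at each level. Since $0\in\mathcal G$, it is the cluster reached by the zero seed. If $n=\infty$, any two outputs of $\mathcal G$ are within $\delta_j/8$ of each other for every $j$, so they coincide. ∎
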